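\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\alg}{\texttt{D-BPS}}
\newcommand{\algl}{\texttt{D-BPSL}}
\DeclareMathOperator{\dom}{dom}
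\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title[Round Complexity of Decentralized Optimization in General Norms]
{Martingale Transforms Determine the Dimension-Free Round Complexity of Decentralized Constrained Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many communication rounds a network of agents needs to minimize a sum of private convex functions over private convex constraint sets, when distances are measured in an arbitrary norm and local computation is unrestricted. Let $R$ bound the norm of a solution, and let the error be the suboptimality plus $B$ times the consensus violation. We propose a splitting method, with two vectors per message, whose error after $K$ rounds is at most $\beta_{K+2}RB/(K+1)$. Here $\beta_m$ is the unconditionality (UMD) constant of the norm for martingales with $m$ steps.

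For the spaces $\ell_p^d(X)$, where $X$ is any finite-dimensional normed space, $1<p<\infty$ and $d\to\infty$, this bound is optimal within a factor of $6$, for every $K$ and on every connected graph. The lower bound holds for all randomized protocols with messages of $2^{o(d)}$ bits and $o(d)$ bits of network-wide broadcast. On bipartite graphs, $K$ times the minimax error converges to exactly $RB$ times the UMD constant of $X$; for $\ell_p$ this constant is $\max\{p-1,1/(p-1)\}$. Thus the $\ell_p$-sums of a Banach space admit a dimension-free $O(1/K)$ rate if and only if the space is UMD. We also give a first-order variant for smooth conic constraints on bounded domains, and an accelerated rate for two agents when one objective is smooth.
\end{abstract}

\maketitle

\section{Introduction}

When data are held by many agents and cannot be pooled, an optimization problem defined by those data has to be solved by passing messages over a network. A round of communication often costs far more than the computation between two rounds, so the number of rounds is a basic measure of complexity.

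Let $\cN\triangleq\{1,\dots,N\}$ be the set of agents. We consider
\begin{equation}\label{eq:opt}
\varphi^*\triangleq\min_{x\in\reals^n}\ \sum_{i\in\cN}\varphi_i(x)
\quad\text{s.t.}\quad -g_i(x)\in\cK_i,\quad i\in\cN,
\end{equation}
where $\varphi_i=\phi_i+f_i$, the function $\phi_i$ is proper, closed and convex, $f_i$ is convex, $\cK_i\subset\reals^{m_i}$ is a closed convex cone, and $g_i$ is $\cK_i$-convex. Only agent $i$ knows $\varphi_i$, $g_i$ and $\cK_i$.

In the Euclidean norm, the benchmark rate for \eqref{eq:opt} is $O(1/K)$ after $K$ rounds. Xu, Aybat and G\"urb\"uzbalaban \cite{XAG} obtain it with a primal-dual method that finds its step sizes by backtracking and a network-wide max-consensus; see \cite{CKS} for related adaptive methods. The constant in \cite{XAG} involves the Euclidean distance to a solution and the Euclidean norms of the multipliers. Many problems have a different natural geometry, such as the box, the simplex, or a ball of matrices in the spectral norm. If the solution is bounded in $\ell_p$ and the consensus multiplier in the dual norm, the product of their Euclidean norms can be larger by the factor $n^{|1/2-1/p|}$. This raises the question studied here: \emph{for which norms does the $O(1/K)$ rate hold with a dimension-free constant, and what is the optimal rate for the others?}

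The usual tool for non-Euclidean problems is a strongly convex distance-generating function. One such function on the primal space gives the rate $O(1/\sqrt K)$ \cite{DAW}. The standard $O(1/K)$ analysis of primal-dual methods \cite{CP} needs a second one on the dual space. For a consensus constraint the two spaces are dual to each other. By Kwapie\'n's theorem \cite{Kw}, both functions can then have dimension-free range only if the norm is uniformly equivalent to a Euclidean one. Sherman \cite{Sh} overcame this kind of obstruction for bilinear games on a box and a simplex, with an area-convex regularizer that couples the primal and dual variables. Jambulapati and Tian \cite{JT} extended the approach to a spectral setting. These are the closest algorithmic precedents for our work. They concern particular geometries and explicitly given bilinear problems.

Lower bounds of order $1/K$ are known in the Euclidean case, for algorithms whose local operations are restricted \cite{AS,SBBLM}; see \cite{YNRG} for problems with affine constraints. The communication cost of unrestricted protocols has been studied for linear programming and regression \cite{AKZ,VWW}. For oracle complexity, the effect of the norm is classical. In high dimension, $K$ subgradients give error of order $K^{-1/p}$ on the $\ell_p$ ball with $p\ge2$, and no progress on the box \cite{NY}. We are not aware of a corresponding theory for communication rounds.

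Martingale inequalities describe the role of the norm in online learning. Martingale type governs worst-case regret \cite{SST}, and Foster, Rakhlin and Sridharan \cite{FRS} used the UMD property and Burkholder's functions to obtain adaptive regret bounds. In functional analysis, Kalton, Konyagin and Vesel\'y \cite{KKV} proved that a quadratic form is a difference of continuous convex functions exactly when its operator is UMD. Our potentials are a finite-horizon version of such a decomposition of the duality pairing, built by Burkholder's method \cite{Bu}.

We show that the UMD constant is what governs the number of rounds. We propose \alg{}, a distributed splitting method with Bellman potentials, and prove the error bound $\beta_{K+2}RB/(K+1)$ in every norm (Theorem~\ref{thm:upper}). For $\ell_p^d(X)$ with $1<p<\infty$ and $d\to\infty$, we prove that no protocol with subexponential messages and $o(d)$ broadcast bits improves on it by more than a factor of $6$. On bipartite graphs the bound is asymptotically exact, including its constant (Theorem~\ref{thm:minimax}). A linearized variant, \algl{}, treats smooth $f_i$ and $g_i$ on bounded domains without knowing their Lipschitz constants (Theorem~\ref{thm:lin}). Section~\ref{sec:ex} specializes the results to $\ell_p$. For two agents, it also treats the $\ell_1$, $\ell_\infty$, nuclear and spectral norms and proves an accelerated rate for smooth problems.

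These results concern communication. Each local step is a convex program, in general harder than a proximal step, and we do not bound its arithmetic cost. The general lower bound concerns high-dimensional sums of $X$, and not the fixed space $X$ itself.

\medskip\noindent\textbf{Notation.}
We write $Y=(\reals^n,\norm{\cdot})$ for the decision space and $Y^*=(\reals^n,\norm{\cdot}_*)$ for its dual. Unless stated otherwise, $p\in(1,\infty)$ is fixed, $1/p+1/q=1$, and $p^*\triangleq\max\{p,q\}$. The space $\ell_p^d(X)$ is $X^d$ with the norm $(\sum_r\norm{x(r)}^p)^{1/p}$. The indicator function of a set $S$ is $\iota_S$, the distance to $S$ is $d_S$, and $F^*$ is the conjugate of $F$. For $z=(x,\lambda)$ and $w=(y,\mu)$ in $Y\times Y^*$, put
\[
Q(z)\triangleq\ip{\lambda,x},\qquad [z,w]\triangleq\ip{\lambda,y}+\ip{\mu,x}.
\]
Conjugates on $Y\times Y^*$ refer to this pairing: $G^*(w)=\sup_z\{[z,w]-G(z)\}$. The convex envelope $\conv G(z)$ is the infimum of $\E G(z')$ over finitely supported random $z'$ with mean $z$. All martingales take finitely many values.

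\section{Assumptions and the Main Results}

\subsection{Assumptions}

\begin{assumption}\label{as:graph}
The agents are the nodes of a connected undirected graph $\cG=(\cN,\cE)$ with $N\ge2$. Each edge is listed once in $\cE$.
\end{assumption}

Let $\cN_i$ be the set of neighbors of $i$. The symbol $\sum_{i,j}$ denotes a sum over all $2|\cE|$ ordered pairs of neighbors. Let $\kappa$ be the largest fraction of the edges that cross a partition of $\cN$ into two sets. Then $\frac12\le\kappa\le1$, and $\kappa=1$ for bipartite graphs. We collect the data of agent $i$ in
\[
F_i\triangleq\varphi_i+\iota_{\{x:\,-g_i(x)\in\cK_i\}}.
\]

\begin{assumption}\label{as:primal}
Each $F_i$ is proper, closed and convex, and \eqref{eq:opt} has a solution $x^*$ with $\norm{x^*}\le R$, where $R>0$.
\end{assumption}

For local outputs $\bx=[x_i]_{i\in\cN}$ and $B>0$, the consensus violation and the error are
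\[
\Delta(\bx)\triangleq\Big(\frac1{|\cE|}\sum_{(i,j)\in\cE}\norm{x_i-x_j}^p\Big)^{1/p},
\qquad
\Err_B(\bx)\triangleq\sum_{i\in\cN}F_i(x_i)-\varphi^*+B\Delta(\bx).
\]
A finite error means that every $x_i$ satisfies the constraint of agent $i$ exactly.

\begin{assumption}\label{as:dual}
The penalty parameter $B$ is exact, i.e., $\Err_B(\bx)\ge0$ for all $\bx$.
\end{assumption}

By H\"older's inequality, this holds if the constraints $x_i=x_j$ have Lagrange multipliers $\lambda^*_{ij}$ with $|\cE|^{1/p}(\sum_{\cE}\norm{\lambda^*_{ij}}_*^q)^{1/q}\le B$. If $B/2$ is exact, then both $|\sum_iF_i(x_i)-\varphi^*|$ and $\frac B2\Delta(\bx)$ are at most $\Err_B(\bx)$. The next assumption is used only for \algl{}.

\begin{assumption}\label{as:smooth}
The set $\dom\phi_i$ has diameter at most $D_i$ in $Y$, and $f_i$ and $g_i$ are differentiable on an open set containing it. On $\dom\phi_i$, the gradient $\nabla f_i$ is $L_{f_i}$-Lipschitz from $Y$ to $Y^*$, and the Jacobian $\mathbf Jg_i$ is $L_{g_i}$-Lipschitz in operator norm. The space $\reals^{m_i}$ may carry any norm.
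\end{assumption}

We next define the geometric quantity that determines the rate.

\begin{definition}\label{def:umd}
For $m\ge1$, let $\beta_m(Y)$ be the least constant such that
\[
\Big\|\sum_{j=1}^m\varepsilon_j(x_j-x_{j-1})\Big\|_{L_p}\le\beta_m(Y)\,\norm{x_m}_{L_p}
\]
for all $Y$-valued martingales $0=x_0,x_1,\dots,x_m$ and all signs $\varepsilon_j\in\{\pm1\}$. Here $\norm{x}_{L_p}=(\E\norm{x}^p)^{1/p}$. The \emph{UMD constant} is $\beta(Y)\triangleq\sup_m\beta_m(Y)$. A Banach space is \emph{UMD} if this constant is finite.
\end{definition}

The constants depend on $p$, although the UMD property does not \cite{Pi}. The sequence $\beta_m$ is nondecreasing, $\beta_1=1$, and $\beta_m\le2m$. Summing $p$-th powers over the coordinates gives
\begin{equation}\label{eq:fubini}
\beta_m(\ell_p^d(X))=\beta_m(X).
\end{equation}

\begin{definition}\label{def:protocol}
In a \emph{$K$-round protocol}, all agents know $\cG,Y,K,R,B$ and share random bits, and agent $i$ knows $F_i$. Each round has two phases. First, the agents take turns, in a fixed order, announcing single bits to the whole network. Then every agent simultaneously sends a bit string of prescribed length to each neighbor. After round $K$, agent $i$ outputs $x_i\in Y$. Whatever an agent sends or outputs may be any function of what it knows. We let $S_0$ and $S_1$ be the total numbers of bits announced and sent to neighbors, respectively.
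\end{definition}

The first ph'ase can implement, at finite precision, the max-consensus used in \cite{XAG}. Our algorithms do not use that phase.

\begin{definition}\label{def:minimax}
Fix $\cG,p,K,R,B$ and a nonzero finite-dimensional normed space $X$. A \emph{method} is a sequence of $K$-round protocols, one for each space $Y=\ell_p^d(X)$, such that $S_0+\log(1+S_1)=o(d)$. Its worst-case error is the supremum of $\E\Err_B(\bx)$ over all $d$ and all problems satisfying Assumptions~\ref{as:primal} and~\ref{as:dual}. The \emph{minimax error} $e_K(X)$ is the infimum of the worst-case error over all methods.
\end{definition}

\subsection{Main Results}

Algorithm~\ref{alg} displays both methods. They use public convex potentials $G_k$ on $Y\times Y^*$, which are constructed in Section~\ref{sec:par} and do not depend on the private data. At step $k$, \alg{} uses $F_i^k=F_i$. \algl{} uses the linearization at $u=\bar x_i^{k-1}$:
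\begin{equation}\label{eq:lin}
F_i^k(x)=\phi_i(x)+f_i(u)+\ip{\nabla f_i(u),x-u}+\iota_{-\cK_i}\big(g_i(u)+\mathbf Jg_i(u)(x-u)\big).
\end{equation}

\begin{algorithm}[t]
\caption{Distributed Bellman-potential splitting (\alg{} and \algl{})}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $K\ge1$, $R,B>0$, $\hat\beta\ge\beta_{K+2}(Y)$
\State $c_k\gets\frac12$ (\alg{}) or $c_k\gets\frac{k}{2(K+1)}$ (\algl{}), for $0\le k\le K+1$
\State $t_k\gets c_{k-1}+c_k$,\quad $T_k\gets t_1+\dots+t_k$,\quad $T_0\gets0$,\quad $G_k$ as in \eqref{eq:bellman}
\State $w_{ij}^0=(y_{ij}^0,\mu_{ij}^0)\gets0$ for $j\in\cN_i$;\quad choose any $\bar x_i^0\in\dom\phi_i$
\For{$k=1,\dots,K+1$, every agent $i$ in parallel}
\State choose $x_i^k$ and $[\nu_{ij}^k]_{j\in\cN_i}$ to minimize, over $x\in Y$ and $\nu_j\in Y^*$,
\[
t_kF_i^k(x)+t_k(F_i^k)^*\Big(\sum_{j\in\cN_i}\nu_j\Big)+\sum_{j\in\cN_i}G_k^*\big(t_kx-y_{ji}^{k-1},\ t_k\nu_j+\mu_{ji}^{k-1}\big)
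\]
\State $w_{ij}^k=(y_{ij}^k,\mu_{ij}^k)\gets(t_kx_i^k-y_{ji}^{k-1},\ t_k\nu_{ij}^k+\mu_{ji}^{k-1})$ for $j\in\cN_i$
\State $\bar x_i^k\gets(T_{k-1}\bar x_i^{k-1}+t_kx_i^k)/T_k$
\State if $k\le K$, send $w_{ij}^k$ to each $j\in\cN_i$
\EndFor
\State \textbf{Output:} $\bar x_i=\bar x_i^{K+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $Y$ be any finite-dimensional normed space, and let Assumptions~\ref{as:graph} and~\ref{as:primal} hold. Then \alg{} is well defined, uses $K$ rounds, and satisfies
\[
\Err_B(\bar\bx)\le\frac{\hat\beta RB}{K+1}.
\]
Suppose also that Assumption~\ref{as:dual} holds and $\hat\beta=\beta_{K+2}(Y)$. Then, for every $\eta\in(0,1]$, each message can be rounded to $O(n(p^*+\log(|\cE|K/\eta)))$ bits at the cost of adding $\eta RB$ to this bound.
\end{theorem}

\begin{theorem}\label{thm:minimax}
Let Assumption~\ref{as:graph} hold and $1<p<\infty$. For every nonzero finite-dimensional normed space $X$ and every $K\ge1$,
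\begin{equation}\label{eq:main}
\kappa^{1/p}\sup_{m\ge1}\frac{\beta_m(X)}{K+2m-1}\ \le\ \frac{e_K(X)}{RB}\ \le\ \frac{\beta_{K+2}(X)}{K+1}.
\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item[(i)] \textbf{Optimal rate.} The ratio of $e_K(X)$ to $\beta_{K+2}(X)RB/(K+1)$ lies in $[\frac16,1]$.
\item[(ii)] \textbf{Exact constant.} If $\cG$ is bipartite, then $\lim_{K\to\infty}Ke_K(X)=\beta(X)RB$.
\item[(iii)] \textbf{Characterization.} A Banach space is UMD if and only if $Ke_K(X)$ is bounded over all $K$ and all its nonzero finite-dimensional subspaces $X$.
\end{enumerate}
\end{theorem}

There are uniformly convex spaces that are not UMD \cite{Pi}. By (iii), uniform convexity therefore does not suffice for a dimension-free $O(1/K)$ rate.

\begin{theorem}\label{thm:lin}
Under Assumptions~\ref{as:graph}, \ref{as:primal} and~\ref{as:smooth}, \algl{} is well defined and satisfies
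\begin{align*}
\sum_{i\in\cN}\varphi_i(\bar x_i)-\varphi^*+B\Delta(\bar\bx)&\le\frac{2\hat\beta RB+2\sum_{i\in\cN}L_{f_i}D_i^2}{K+1},\\
d_{-\cK_i}\big(g_i(\bar x_i)\big)&\le\frac{2L_{g_i}D_i^2}{K+1}\qquad(i\in\cN).
\end{align*}
Each agent evaluates $f_i$, $g_i$ and their derivatives at $K+1$ points. The method does not use $L_{f_i}$, $L_{g_i}$, $D_i$, or a bound on the multipliers of the conic constraints.
\end{theorem}

The three theorems are proved in Section~\ref{sec:proofs}.

\section{Motivation and Design of the Proposed Algorithms}

\subsection{The Euclidean case}

Let $Y$ be Euclidean, and take $p=2$, $\hat\beta=1$, $R=1$ and $B=|\cE|$. The construction in Section~\ref{sec:par} then gives \alg{} the potentials $G_k=G$, where $G(x,\lambda)=\frac14\norm{x-\lambda}^2$. The conjugate $G^*(y,\mu)$ equals $\norm y^2$ if $\mu=-y$ and is infinite otherwise. The local step becomes
\[
x_i^k=\arg\min_x\Big\{F_i(x)+\frac12\sum_{j\in\cN_i}\norm{x-2y_{ji}^{k-1}}^2\Big\},
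\qquad y_{ij}^k=x_i^k-y_{ji}^{k-1}.
\]
This is Peaceman--Rachford splitting \cite{LM}, known on networks as the primal-dual method of multipliers \cite{ZH}. Its analysis can be based on the polarization identity
\begin{equation}\label{eq:polar}
G(x,-\lambda)=G(x,\lambda)+\ip{\lambda,x}.
\end{equation}

\subsection{From polarization to general norms}

Identity \eqref{eq:polar} writes the pairing as a difference of two convex functions. Nothing in our analysis requires these functions to be quadratic or strongly convex. Without a quadratic structure, however, the two components of a message no longer determine each other. Each agent therefore chooses a primal point and a dual point together, and sends two vectors.

The private data enter only through the Fenchel--Young inequality $F(x)+F^*(\lambda)\ge\ip{\lambda,x}$. As a result, a local step adds a multiple of $Q$ to the potential, and crossing an edge reverses the sign of $Q$. Iterated convex envelopes with these alternating signs lead to martingale transforms.

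\section{Preliminary Technical Results}

Put $b\triangleq B/|\cE|$ and
\begin{equation}\label{eq:V}
V(x,\lambda)\triangleq\frac{\hat\beta Rb}{2}\Big(\frac{\norm x^p}{pR^p}+\frac{\norm\lambda_*^q}{qb^q}\Big).
\end{equation}
The analysis uses only the following properties of the potentials.

\begin{condition}\label{cond}
The functions $G_0,\dots,G_{K+1}:Y\times Y^*\to\reals$ are convex, and
\begin{align}
0\le G_k&\le V-c_kQ &&(0\le k\le K+1),\label{eq:C1}\\
G_{k-1}(x,-\lambda)&\le G_k(x,\lambda)+t_k\ip{\lambda,x} &&(1\le k\le K+1).\label{eq:C2}
\end{align}
\end{condition}

The next proof applies Fenchel duality in $Y\times Y^*$ to a function that majorizes the pairing. This device comes from monotone operator theory \cite{SZ}.

\begin{lemma}[One step]\label{lem:step}
Let Condition~\ref{cond} hold, and let every $F_i^k$ be proper, closed and convex. Then each local problem has a minimizer and a finite optimal value, and
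\begin{equation}\label{eq:step}
t_kF_i^k(x_i^k)+t_k(F_i^k)^*\Big(\sum_{j\in\cN_i}\nu_{ij}^k\Big)+\sum_{j\in\cN_i}G_k^*(w_{ij}^k)\le\sum_{j\in\cN_i}G_{k-1}^*(w_{ji}^{k-1}).
\end{equation}
\end{lemma}

\begin{proof}
We work with one copy of $Y\times Y^*$ for each $j\in\cN_i$, and extend $Q$, $[\cdot,\cdot]$ and $G_k$ by summing over the copies. Let $\hat F([x_j]_j)$ equal $F_i^k(x)$ if all $x_j$ equal $x$, and $+\infty$ otherwise. Then $\hat F^*([\nu_j]_j)=(F_i^k)^*(\sum_j\nu_j)$. The function
\[
H([x_j,\nu_j]_j)\triangleq\hat F([x_j]_j)+\hat F^*([\nu_j]_j)
\]
is proper and convex. It satisfies $H^*=H$ and $H\ge Q$.

Put $w=[(-y_{ji}^{k-1},\mu_{ji}^{k-1})]_j$. The local problem is to minimize $t_kH(u)+G_k^*(w+t_ku)$ over $u$. The conjugate of the sum of a finite convex function and a proper convex function is the infimal convolution of their conjugates, and the infimum is attained \cite[Theorem 16.4]{Ro}. Hence
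\[
\min_u\big\{t_kH(u)+G_k^*(w+t_ku)\big\}=\sup_z\big\{[z,w]-G_k(z)-t_kH(-z)\big\}>-\infty.
\]
Now $H(-z)\ge Q(-z)=Q(z)$. By \eqref{eq:C2}, the supremum is therefore at most
\[
\sum_{j\in\cN_i}\sup_{x,\lambda}\big\{\ip{-\lambda,y_{ji}^{k-1}}+\ip{\mu_{ji}^{k-1},x}-G_{k-1}(x,-\lambda)\big\}
=\sum_{j\in\cN_i}G_{k-1}^*(w_{ji}^{k-1}).
\]
Since \eqref{eq:C1} gives $G_0^*(0)=0$, all these quantities are finite by induction on $k$.
\end{proof}

Given vectors $\lambda_{ij}=-\lambda_{ji}\in Y^*$, define
\[
z_{ij}\triangleq(-x^*,\lambda_{ij}),\qquad
P_k\triangleq\sum_{i,j}\big(G_k^*(w_{ij}^k)-[z_{ij},w_{ij}^k]\big).
\]
Call $\lambda$ \emph{admissible} if $\sum_{(i,j)\in\cE}\norm{\lambda_{ij}}_*^q\le|\cE|b^q$. By duality,
\begin{equation}\label{eq:norming}
\max_{\lambda\text{ admissible}}\ \sum_{(i,j)\in\cE}\ip{\lambda_{ij},x_i-x_j}=B\Delta(\bx).
\end{equation}

\begin{lemma}\label{lem:sum}
Under the premise of Lemma~\ref{lem:step}, let Assumption~\ref{as:primal} hold and suppose that $F_i^k(x^*)\le F_i(x^*)$ for all $i$ and $k$. Then
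\begin{equation}\label{eq:descent}
t_k\Big(\sum_{i\in\cN}F_i^k(x_i^k)-\varphi^*+\sum_{(i,j)\in\cE}\ip{\lambda_{ij},x_i^k-x_j^k}\Big)+P_k\le P_{k-1},
\end{equation}
and consequently
\begin{equation}\label{eq:sum}
\sum_{k=1}^{K+1}t_k\Big(\sum_{i\in\cN}F_i^k(x_i^k)-\varphi^*\Big)+T_{K+1}B\Delta(\bar\bx)\le\hat\beta RB.
\end{equation}
\end{lemma}

\begin{proof}
The message update gives
\[
t_k\ip{\nu_{ij}^k,x^*}=[z_{ji},w_{ji}^{k-1}]-[z_{ij},w_{ij}^k]+t_k\ip{\lambda_{ij},x_i^k}.
\]
Also $(F_i^k)^*(\sum_j\nu_{ij}^k)\ge\sum_j\ip{\nu_{ij}^k,x^*}-F_i(x^*)$. Substituting both relations in \eqref{eq:step} and summing over $i$ proves \eqref{eq:descent}.

We have $P_0=0$ and $Q(z_{ij})+Q(z_{ji})=0$. For admissible $\lambda$, \eqref{eq:C1} and \eqref{eq:V} thus give
\begin{equation}\label{eq:Plow}
P_{K+1}\ge-\sum_{i,j}G_{K+1}(z_{ij})\ge-\sum_{i,j}V(z_{ij})\ge-\hat\beta RB\Big(\frac{\norm{x^*}^p}{pR^p}+\frac1q\Big).
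\end{equation}
The last expression is at least $-\hat\beta RB$. Sum \eqref{eq:descent} over $k$ and apply \eqref{eq:norming}. This is legitimate because the iterates do not depend on $\lambda$.
\end{proof}

\begin{remark}
If the input $R$ underestimates $\norm{x^*}$, then \eqref{eq:sum} remains true with its right-hand side multiplied by the expression in parentheses in \eqref{eq:Plow}.
\end{remark}

\section{Choice of the Potentials}\label{sec:par}

Define the potentials backward in time:
\begin{equation}\label{eq:bellman}
\begin{aligned}
G_{K+1}&\triangleq\conv\,(V-c_{K+1}Q),\\
G_{k-1}&\triangleq\conv\big((x,\lambda)\mapsto G_k(x,-\lambda)-t_k\ip{\lambda,x}\big),\qquad k=K+1,\dots,1.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:pot}
If $\hat\beta\ge\beta_{K+2}(Y)$, $c_k\in[0,\frac12]$ and $t_k=c_{k-1}+c_k$, then the functions in \eqref{eq:bellman} satisfy Condition~\ref{cond}.
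\end{theorem}

\begin{proof}
Convexity and \eqref{eq:C2} hold by construction. We prove \eqref{eq:C1}, which includes finiteness, by backward induction.

Put $U_k=G_k+c_kQ$ and $U_{K+2}=V$. If $z'=(x',\lambda')$ has mean $z$, then $\E Q(z')=Q(z)+\E Q(z'-z)$. Thus \eqref{eq:bellman} can be rewritten as
\[
U_k(z)=\inf_{\E z'=z}\E\big[U_{k+1}(x',-\lambda')-c_kQ(z'-z)\big].
\]
Changing the sign of $\lambda$ preserves $V$ and changes the sign of $Q$. Iterating the recursion therefore gives
\begin{equation}\label{eq:DP}
U_k(z)=\inf\ \E\Big[V(z_{K+2})-\sum_{j=k}^{K+1}(-1)^{j-k}c_jQ(z_{j+1}-z_j)\Big],
\end{equation}
where the infimum is over martingales $z=z_k,\dots,z_{K+2}$. The constant martingale shows that $U_k\le V$, which is the upper bound in \eqref{eq:C1}.

Now let $z=0$ and write $z_j=(x_j,\lambda_j)$. By convexity, the inequality in Definition~\ref{def:umd} extends from signs to coefficients in $[-1,1]$. Orthogonality of martingale differences and H\"older's inequality give
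\begin{align*}
\E\sum_{j}(-1)^{j-k}c_jQ(z_{j+1}-z_j)
&=\E\Big\langle\lambda_{K+2},\sum_j(-1)^{j-k}c_j(x_{j+1}-x_j)\Big\rangle\\
&\le\tfrac12\hat\beta\,\norm{\lambda_{K+2}}_{L_q}\norm{x_{K+2}}_{L_p}.
\end{align*}
By Young's inequality this is at most $\E V(z_{K+2})$. Hence $G_k(0)=U_k(0)=0$.

Each function whose envelope is taken in \eqref{eq:bellman} is even. Mixing a distribution of mean $z$ with its mirror image thus shows that $G_k(z)\ge G_k(0)=0$.
\end{proof}

\begin{remark}
If $Y=\ell_p^d(X)$, then $V$ and $Q$ are sums over the $d$ coordinates. The coordinatewise sums of the potentials for $X$ therefore satisfy Condition~\ref{cond}. For $Y=\ell_p^n$, only functions of two real variables need to be constructed.
\end{remark}

\section{Convergence Guarantees, Lower Bounds and the Proof of Main Results}\label{sec:proofs}

\subsection{Guarantees for \alg{} and \algl{}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
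Here $t_k=1$. The first assertion follows from Theorem~\ref{thm:pot}, Lemmas~\ref{lem:step} and~\ref{lem:sum}, and the convexity of $F_i$.

For the second, rescale the norm and the objective so that $R=b=1$; then $RB=|\cE|$. Put $|w|=\norm y+\norm\mu_*$ for $w=(y,\mu)$, and let
\[
\delta=\eta/4,\qquad \rho=2|\cE|\big(2^{p^*}\hat\beta+2K\delta\big).
\]
Cover $\{|w|\le\rho\}$ by at most $(1+4\rho/\delta)^{2n}$ closed balls of radius $\delta/2$. For each ball and each $k$, fix a minimizer of the closed function $G_k^*$ on that ball. To send $w$ at step $k$, an agent names a ball containing $w$, and the receiver uses its representative $\hat w$. Then
\[
|\hat w-w|\le\delta,\qquad G_k^*(\hat w)\le G_k^*(w).
\]
For admissible $\lambda$, rounding increases $P_k$ by at most $\delta\sum_{i,j}(1+\norm{\lambda_{ij}}_*)\le4|\cE|\delta$.

We show by induction on $k$ that every message lies in the covered set. Suppose this holds before step $k$. Sum \eqref{eq:descent} up to $k$, including the rounding errors, with $\lambda$ attaining \eqref{eq:norming} at $\bar\bx^k$. This gives
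\begin{equation}\label{eq:round}
k\Err_B(\bar\bx^k)+P_k\le4|\cE|K\delta,
\end{equation}
where $P_k$ is evaluated before the messages of step $k$ are rounded.

Choose $z'_{ij}$ with both components of norm at most one and $[z'_{ij},w_{ij}^k]=|w_{ij}^k|$. Since $\hat\beta\ge1$, we have $|Q|\le2V$, and so $G_k\le2V$. Testing the conjugates at $z_{ij}+z_{ij}'$ gives
\[
P_k\ge\sum_{i,j}|w_{ij}^k|-\hat\beta\sum_{i,j}\Big(\frac{2^p}p+\frac{(1+\norm{\lambda_{ij}}_*)^q}q\Big)
\ge\sum_{i,j}|w_{ij}^k|-2|\cE|\,2^{p^*}\hat\beta.
\]
Together with \eqref{eq:round} and Assumption~\ref{as:dual}, this yields $|w_{ij}^k|\le\rho$ and completes the induction.

For $k=K+1$, \eqref{eq:round} and \eqref{eq:Plow} give the error bound. The number of bits follows from the size of the cover and $\hat\beta\le2(K+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
By $\cK_i$-convexity, $g_i(x^*)-g_i(u)-\mathbf Jg_i(u)(x^*-u)\in\cK_i$. Adding $-g_i(x^*)\in\cK_i$ shows that $x^*$ satisfies the linearized constraint in \eqref{eq:lin}. Hence $F_i^k$ is proper, closed and convex, and $F_i^k(x^*)\le F_i(x^*)$. Lemmas~\ref{lem:step} and~\ref{lem:sum} apply, with
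\[
t_k=\frac{2k-1}{2(K+1)},\qquad T_k=\frac{k^2}{2(K+1)}.
\]

Let $u=\bar x_i^{k-1}$ and $\theta=(2k-1)/k^2$. Then $\bar x_i^k=u+\theta(x_i^k-u)$ and $k^2\theta^2\le4$. Smoothness of $f_i$ and convexity of $\phi_i$ give
\[
k^2\varphi_i(\bar x_i^k)\le(k-1)^2\varphi_i(u)+(2k-1)F_i^k(x_i^k)+2L_{f_i}D_i^2.
\]
Sum over $k$ and $i$, divide by $(K+1)^2$, and use \eqref{eq:sum}. This proves the first bound.

Similarly, $k^2g_i(\bar x_i^k)$ is within distance $2L_{g_i}D_i^2$ of
\[
(k-1)^2g_i(u)+(2k-1)\big(g_i(u)+\mathbf Jg_i(u)(x_i^k-u)\big),
\]
and the second summand lies in $-\cK_i$. So $k^2d_{-\cK_i}(g_i(\bar x_i^k))$ grows by at most $2L_{g_i}D_i^2$ at each step. This proves the second bound.
\end{proof}

\subsection{Lower bounds}

We place a martingale along a hidden path in a tree. The two sides of a cut take turns choosing the steps of the path, so that one round reveals essentially one martingale difference. We first spread a martingale transform evenly over time.

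\begin{definition}\label{def:zigzag}
A \emph{zigzag pair with gap $a>0$} is a martingale $(x_k,\lambda_k)_{k=0}^{K+1}$ in $X\times X^*$, possibly with a random initial value, such that $\norm{x_{K+1}}_{L_p}\le1$, $\norm{\lambda_{K+1}}_{L_q}\le1$, and
\[
h_k\triangleq\E\ip{\lambda_k,x_k}=
\begin{cases}
h_{K+1},&k\equiv K+1\pmod 2,\\
h_{K+1}+a,&k\equiv K\pmod 2.
\end{cases}
\]
\end{definition}

Since $|h_k|\le1$, the gap is at most $2$.

\begin{lemma}\label{lem:zigzag}
For every $m\ge1$ and $0<a<\beta_m(X)/(K+2m-1)$, there is a zigzag pair with gap $a$.
\end{lemma}

\begin{proof}
Take a nearly extremal martingale in Definition~\ref{def:umd}. Insert a zero difference between any two consecutive equal signs, and pad at the end. We obtain a martingale $0=x_0',\dots,x'_{2m-1}$ with $\norm{x'_{2m-1}}_{L_p}=1$ whose alternating transform has norm at least $a(K+2m-1)$. By duality, there is $\lambda'$ with $\norm{\lambda'}_{L_q}\le1$ such that
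\[
\sum_{j=1}^{2m-1}(-1)^j\alpha_j=a(K+2m-1),\qquad \alpha_j\triangleq\E\ip{\lambda',x_j'-x'_{j-1}}.
\]
Let $\lambda_j'$ be the conditional expectations of $\lambda'$. Then $\alpha_j=\E\ip{\lambda_j',x_j'}-\E\ip{\lambda'_{j-1},x'_{j-1}}$. Extend both martingales to all integers by constants, so that $\alpha_j=0$ outside $\{1,\dots,2m-1\}$.

Let $s$ be independent of them, uniform on the $K+2m-1$ integers $-K,\dots,2m-2$, and revealed at time $0$. Set
\[
x_k=x'_{k+s},\qquad \lambda_k=(-1)^{K+s}\lambda'_{k+s}.
\]
This is a martingale, and the norm bounds follow from Jensen's inequality. For each $1\le k\le K+1$, the range of $k+s$ contains $\{1,\dots,2m-1\}$. Therefore
\[
h_k-h_{k-1}=\frac{1}{K+2m-1}\sum_s(-1)^{K+s}\alpha_{k+s}=(-1)^{K-k}a.\qedhere
\]
\end{proof}

Consider the complete $M$-ary tree of depth $K+1$. Write $|v|$ for the depth of a node, $v\wedge u$ for the deepest common ancestor of two nodes, and $vj$ for the $j$-th child of $v$. Give each internal node an independent uniform pointer $\pi(v)\in\{1,\dots,M\}$. Party~1 holds the pointers with $|v|\equiv K\pmod2$, and party~2 holds the others. The \emph{true path} $v_0,\dots,v_{K+1}$ starts at the root and follows the pointers.

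The next lemma is a standard pointer-chasing argument \cite{NW,Ye}. We prove the form that we need.

\begin{lemma}\label{lem:pointer}
Let the parties run a deterministic protocol with $K$ rounds of simultaneous messages of fixed lengths, using at most $S$ bits in total. Let $\psi(j)\in[-1,1]$ depend on $j$, the transcript, $v_K$ and the input of party~2. Then
\[
\Big|\E\,\psi(\pi(v_K))-\E\frac1M\sum_{j=1}^M\psi(j)\Big|\le2K\sqrt{S/M}.
\]
\end{lemma}

\begin{proof}
Let $Z_k$ consist of $v_k$ and the messages of the first $k$ rounds. Each value of $Z_k$ imposes separate conditions on the two inputs, so the inputs are independent given $Z_k$. Let $\epsilon_k$ be the expected total variation distance between the conditional law of $\pi(v_k)$ given $Z_k$ and the uniform law. Then $\epsilon_0=0$.

Fix $k<K$. Let $W$ be the message sent in round $k+1$ by the party that does not hold $\pi(v_k)$. That party holds all the pointers $\pi(v_kj)$. Let $\tau(j)$ be the total variation distance from uniform of the law of $\pi(v_kj)$ given $(Z_k,W)$.

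By conditional independence, this party's input has the same law given $Z_{k+1}$ as given $(Z_k,W)$. Likewise, $\pi(v_k)$ has the same law given $(Z_k,W)$ as given $Z_k$. Since $0\le\tau\le1$,
\[
\epsilon_{k+1}=\E\,\tau(\pi(v_k))\le\epsilon_k+\E\frac1M\sum_j\tau(j).
\]
Given $v_k$ alone, the pointers $\pi(v_kj)$ are independent and uniform. Their mutual informations with $(Z_k,W)$, conditional on $v_k$, therefore sum to at most $S\ln2$. By the inequalities of Pinsker and Jensen, the last term above is at most $\sqrt{S\ln2/(2M)}$. Thus $\epsilon_K\le K\sqrt{S/M}$.

Finally, party~1 holds $\pi(v_K)$, so this pointer is independent of the input of party~2 given $Z_K$. The quantity in the statement is hence at most $2\epsilon_K$.
\end{proof}

In Definition~\ref{def:zigzag} and the next theorem we also allow $p\in\{1,\infty\}$, with the usual conventions. Given a zigzag pair, let $\Gamma_x$ and $\Gamma_\lambda$ be the largest values of $\norm{x_k}$ and $\norm{\lambda_k}_*$. Let $\Gamma\ge1$ be any upper bound on $\Gamma_\lambda$, on $\Gamma_x\Gamma_\lambda$, on $\Gamma_x^p$ if $p<\infty$, and on $\Gamma_\lambda^q$ if $q<\infty$.

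\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$, $K\ge1$ and $n_0=\dim X$, and suppose that there is a zigzag pair with gap $a$. For $\delta\in(0,1]$, put $M=\lfloor\exp(d\delta^2/(8(K+1)\Gamma^2))\rfloor$. Assume that $M\ge2$ and
\begin{equation}\label{eq:large}
7\exp\Big(-\frac{d\delta^2}{4\Gamma^2}\Big)+2dn_0\exp\Big(d-\frac{M\delta^2}{8n_0^2\Gamma^2}\Big)<1.
\end{equation}
Then for every $K$-round protocol on $Y=\ell_p^d(X)$ there is a problem, satisfying Assumptions~\ref{as:primal} and~\ref{as:dual}, on which
\[
\E\Err_B(\bx)\ge\kappa^{1/p}RB\Big(a-7\delta-2^{S_0+3}K\sqrt{(S_1+2)/M}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: placing the martingale on the tree.}
Up to an isometry, we may define the norm of $Y$ and the pairing by averages over the $d$ coordinates instead of sums. Sample the zigzag pair successively from its conditional laws. This writes $(x_k,\lambda_k)$ as a function of independent uniform variables $\omega_0,\dots,\omega_k\in[0,1]$, and it is a martingale for their filtration.

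Give each node $v$ an independent uniform vector $\omega_v\in[0,1]^d$. For a node $v$ of depth $k$, let the $r$-th coordinate of $\Lambda_v\in Y^*$ be $\lambda_k$, evaluated at the $r$-th coordinates of the vectors on the path from the root to $v$. For a leaf $u$, define $\xi_u\in Y$ in the same way from $x_{K+1}$. We claim that, with positive probability, for all nodes $v$ and leaves $u$,
\begin{gather}
\norm{\Lambda_v}_*\le1+\delta,\qquad\norm{\xi_u}\le1+\delta,\qquad
\big|\ip{\Lambda_v,\xi_u}-h_{|v\wedge u|}\big|\le\delta,\label{eq:tree1}\\
\Big\|\frac1M\sum_{j=1}^M(\Lambda_{vj}-\Lambda_v)\Big\|_*\le\delta\qquad\text{if }|v|=K.\label{eq:tree2}
\end{gather}

Conditioning on the common ancestors gives $\E\ip{\Lambda_v(r),\xi_u(r)}=h_{|v\wedge u|}$. The coordinates are independent. By Hoeffding's inequality, each pairing condition in \eqref{eq:tree1} fails with probability at most $2e^{-d\delta^2/(2\Gamma^2)}$. Each norm condition fails with probability at most $e^{-2d\delta^2/\Gamma^2}$, and never fails if its exponent is infinite. There are at most $2M^{K+1}$ nodes. So \eqref{eq:tree1} fails with probability at most $7M^{2(K+1)}e^{-d\delta^2/(2\Gamma^2)}$, which is bounded by the first term of \eqref{eq:large}.

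For \eqref{eq:tree2}, take an Auerbach basis $e_1,\dots,e_{n_0}$ of $X$, so that $\norm{e_l}=1$ and $\norm\lambda_*\le\sum_l|\ip{\lambda,e_l}|$. Fix $v,r,l$ and condition on the vectors along the path to $v$. The $M$ variables $\ip{\Lambda_{vj}(r)-\Lambda_v(r),e_l}$ are then independent, centered and bounded by $2\Gamma$. Their average exceeds $\delta/n_0$ in absolute value with probability at most $2e^{-M\delta^2/(8n_0^2\Gamma^2)}$. Since $M^K\le e^d$, a union bound gives the second term of \eqref{eq:large}. This proves the claim, and we fix vectors satisfying \eqref{eq:tree1} and \eqref{eq:tree2}.

\emph{Step 2: the private functions.}
Let $\cV_1$ consist of the nodes of depth $\equiv K+1\pmod 2$ whose path from the root follows every pointer of party~1 that it meets. Let $\cV_2$ consist of the nodes of depth $\equiv K\pmod2$ whose path follows every pointer of party~2 that it meets. Define
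\[
\Phi_1(x)=\max_{v\in\cV_1}\ip{\Lambda_v,x},\qquad \Phi_2(x)=\max_{v\in\cV_2}\ip{-\Lambda_v,x}.
\]
Each $\Phi_s$ is convex, positively homogeneous and $(1+\delta)$-Lipschitz, and it depends only on the pointers of party $s$. Note that $v_{K+1}\in\cV_1$ and $v_K\in\cV_2$.

A path to a node $v\in\cV_1$ can leave the true path only at a pointer of party~2. Hence $|v\wedge v_{K+1}|\equiv K+1\pmod2$. In the same way, $|v\wedge v_{K+1}|\equiv K\pmod2$ for $v\in\cV_2$. By \eqref{eq:tree1},
\begin{equation}\label{eq:value}
(\Phi_1+\Phi_2)(\xi_{v_{K+1}})\le(h_{K+1}+\delta)+(-h_{K+1}-a+\delta)=-a+2\delta.
\end{equation}

Choose a partition $\cN=\cN^1\cup\cN^2$ crossed by $\kappa|\cE|$ edges. Let $\theta_i$ be the fraction of these edges that meet $i$, so that the $\theta_i$ sum to one on each side. With $\sigma=\kappa^{1/p}B/(1+\delta)$, set
\[
F_i=\sigma\theta_i\Phi_s+\iota_{\{\norm x\le R\}}\qquad(i\in\cN^s,\ s=1,2).
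\]
This is an instance of \eqref{eq:opt} with $f_i=0$ and $g_i=0$, and Assumption~\ref{as:primal} holds. Evaluating the objective at $R\xi_{v_{K+1}}/(1+\delta)$ and using \eqref{eq:value} gives
\begin{equation}\label{eq:optval}
\varphi^*\le-\sigma R\,\frac{a-2\delta}{1+\delta}.
\end{equation}

For $\bx$ with all $\norm{x_i}\le R$, put $x^{(s)}=\sum_{i\in\cN^s}\theta_ix_i$. The difference $x^{(1)}-x^{(2)}$ is the average of the differences along the crossing edges, so $\norm{x^{(1)}-x^{(2)}}\le\kappa^{-1/p}\Delta(\bx)$. By convexity,
\begin{equation}\label{eq:reduce}
\Err_B(\bx)+\varphi^*\ge\sigma\Big(\Phi_1(x^{(1)})+\Phi_2(x^{(2)})+(1+\delta)\norm{x^{(1)}-x^{(2)}}\Big).
\end{equation}
The right-hand side is at least $\sigma(\Phi_1+\Phi_2)(x^{(2)})\ge\varphi^*$, which verifies Assumption~\ref{as:dual}. Using the nodes $v_{K+1}$ and $v_K$ in the two maxima, we also obtain
\begin{equation}\label{eq:last}
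\Err_B(\bx)+\varphi^*\ge\sigma\ip{\Lambda_{v_{K+1}}-\Lambda_{v_K},x^{(2)}}.
\end{equation}
If an output on side~2 lies outside the ball, define $x^{(2)}=0$. The error is infinite whenever any output lies outside the ball, so \eqref{eq:last} holds for all outputs.

\emph{Step 3: the last difference is unpredictable.}
Draw the pointers at random and condition on the random bits of the protocol. Party $s$ simulates the agents in $\cN^s$.

To remove the announcements, fix a string $\zeta\in\{0,1\}^{S_0}$. Run the protocol as if the announced bits were $\zeta$. Each party checks whether its agents would have announced their bits of $\zeta$, and appends the result to its message in round $K$. This is a two-party protocol with $K$ rounds and at most $S_1+2$ bits. For each input, exactly one $\zeta$ passes both checks, and its run is the actual run.

Apply Lemma~\ref{lem:pointer} to the protocol for $\zeta$. Let $\psi(j)=\ip{\Lambda_{v_Kj}-\Lambda_{v_K},x^{(2)}}/(4R)$ if both checks pass, and $\psi(j)=0$ otherwise. Summing over $\zeta$ and using \eqref{eq:tree2} gives
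\[
\E\ip{\Lambda_{v_{K+1}}-\Lambda_{v_K},x^{(2)}}\ge-R\delta-2^{S_0+3}RK\sqrt{(S_1+2)/M}.
\]
Combine this with \eqref{eq:optval} and \eqref{eq:last}. Since $a\le2$, we have $(a-2\delta)/(1+\delta)^2\ge a-6\delta$. The stated bound therefore holds on average over the pointers and the random bits. Hence it holds for some fixed choice of pointers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For each $\eta>0$, the rounded algorithm in Theorem~\ref{thm:upper} is a method with $S_0=0$ and $S_1=O(d)$. Using \eqref{eq:fubini} and letting $\eta\to0$ gives the upper bound in \eqref{eq:main}.

For the lower bound, fix a method, a pair from Lemma~\ref{lem:zigzag}, and $\delta\in(0,1]$. As $d\to\infty$, the number $M$ in Theorem~\ref{thm:lower} grows exponentially in $d$. So \eqref{eq:large} holds eventually, and $2^{S_0}\sqrt{(S_1+2)/M}\to0$. The worst-case error is therefore at least $\kappa^{1/p}RB(a-7\delta)$. Let $\delta\to0$ and $a\to\beta_m(X)/(K+2m-1)$.

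For (i), take $m=K+2$ and use $\kappa^{1/p}\ge\frac12$. For (ii), let $K\to\infty$ with $m$ fixed, and then let $m\to\infty$. For (iii), the same limits give
\[
\tfrac12\beta(X)RB\le\sup_KKe_K(X)\le\beta(X)RB.
\]
Every finitely valued martingale lies in a finite-dimensional subspace. The UMD constant of a Banach space is thus the supremum of $\beta(X)$ over those subspaces.
\end{proof}

\section{Examples}\label{sec:ex}

We use two published estimates. Burkholder \cite{Bu} proved that $\beta(\reals)=p^*-1$. Randrianantoanina \cite{Ra} proved that the Schatten $p$-norm, on matrices of any size, has $\beta\le Cp^*$ for an absolute constant $C$.

\subsection{Sequence spaces and matrix norms}

\begin{corollary}\label{cor:lp}
For the spaces $\ell_p^d$ with $1<p<\infty$, on every connected graph,
\[
\frac1{2e^2}\min\Big\{\frac12,\frac{p^*}{K+1}\Big\}\le\frac{e_K(\reals)}{RB}\le\min\Big\{3,\frac{p^*-1}{K+1}\Big\}.
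\]
On bipartite graphs, $Ke_K(\reals)\to(p^*-1)RB$ as $K\to\infty$.
\end{corollary}

\begin{proof}
The upper bound and the limit follow from Theorem~\ref{thm:minimax}, Burkholder's theorem and $\beta_m\le2m$.

For the lower bound, let $0<\alpha\le\frac12$, and let $\eta_1,\eta_2,\dots$ be independent Bernoulli variables with mean $\alpha$. Put $s_k=\prod_{j\le k}(1-\eta_j)$ and $\varepsilon_j=(-1)^{K+1-j}$, and define the martingales
\begin{equation}\label{eq:explicit}
\lambda_k=\frac{s_k}{(1-\alpha)^k},\qquad x_k=\sum_{j=1}^k\varepsilon_js_{j-1}(\eta_j-\alpha).
\end{equation}
Since $\varepsilon_1+\dots+\varepsilon_j\in\{0,\varepsilon_j\}$, we have $|x_k|\le1$. Moreover,
\[
h_k-h_{k-1}=\E[\lambda_k(x_k-x_{k-1})]=-\alpha\varepsilon_k,
\qquad
\norm{\lambda_{K+1}}_{L_q}=(1-\alpha)^{-(K+1)/p}.
\]
For $p\ge2$, take $\alpha=\min\{\frac12,p/(K+1)\}$. Then $\norm{\lambda_{K+1}}_{L_q}\le e^2$, so $(x_k,e^{-2}\lambda_k)$ is a zigzag pair with gap $e^{-2}\alpha$. For $p<2$, exchange $x$ with $\lambda$ and $p$ with $q$. Now apply Theorem~\ref{thm:lower}, letting $d\to\infty$ and then $\delta\to0$.
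\end{proof}

For two agents, $\Delta(\bx)=\norm{x_1-x_2}$ for every $p$, so the exponent can be chosen to suit the norm.

\begin{corollary}\label{cor:box}
Let $N=2$. Let $Y$ be $\ell_1^n$, $\ell_\infty^n$, or the space of $n\times n$ matrices with the nuclear or the spectral norm. Suppose that $n$ exceeds an absolute constant and $1\le K\le n^{1/10}$. Among $K$-round protocols with $S_0\le n^{1/3}$ and $S_1\le2^{n^{1/3}}$, the least worst-case expected error under Assumptions~\ref{as:primal} and~\ref{as:dual} is
\[
\Theta\Big(RB\min\Big\{1,\frac{\ln n}{K}\Big\}\Big),
\]
with absolute constants.
\end{corollary}

\begin{proof}
Each of these norms is within a factor $e$ of an $\ell_p$ or Schatten $p$-norm with $p^*=\ln n$. For this exponent, $\beta_{K+2}(Y)=O(\min\{K,\ln n\})$. Theorem~\ref{thm:upper} with $\eta=1/K$ gives the upper bound, with polynomially many bits.

For the lower bound in $\ell_\infty^n$, use \eqref{eq:explicit} with $p=\infty$ and
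\[
\alpha=\min\Big\{\frac12,\frac{\ln n}{20(K+1)}\Big\}.
\]
This is a zigzag pair with gap $\alpha$, and we may take $\Gamma=n^{1/10}$. For large $n$ we have $\alpha\ge n^{-1/10}$. In Theorem~\ref{thm:lower}, take $d=n$ and $\delta=\alpha/28$. Then $M\ge\exp(c\sqrt n)$ for an absolute constant $c>0$. For large $n$, \eqref{eq:large} holds and the resulting bound is at least $\alpha RB/2$.

For $\ell_1^n$, exchange $x$ and $\lambda$. For the matrix norms, restrict the domains to diagonal matrices.
\end{proof}

\subsection{Acceleration for smooth objectives}

On a high-dimensional box, minimizing a convex function that is smooth in $\ell_\infty$ takes order $1/\epsilon$ gradient evaluations, up to a logarithmic factor \cite{GN}. This barrier does not apply to communication rounds.

\begin{corollary}\label{cor:acc}
Let $N=2$, let Assumption~\ref{as:primal} hold, and let $F_2$ be finite on $Y$ with an $L$-Lipschitz gradient, $L>0$. Suppose that agent~1 has a point whose suboptimality for $F_1+F_2$ is at most $\gamma_0$, and that $L$, $R$ and $\gamma_0$ are known. For $0<\epsilon<\gamma_0$, agent~1 can obtain a feasible $\epsilon$-optimal point in
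\[
O\Big(\beta(Y)\sqrt{LR^2/\epsilon}+\log(2\gamma_0/\epsilon)\Big)
\]
rounds, with at most two real vectors per message. For $Y=\ell_\infty^n$ with $n\ge2$, the factor $\beta(Y)$ can be replaced by $\ln n$.
\end{corollary}

\begin{proof}
Let $\nu=\nabla F_2(x^*)$, so that $-\nu\in\partial F_1(x^*)$. The functions
\[
\psi_1(x)=F_1(x)-F_1(x^*)+\ip{\nu,x-x^*},\qquad
\psi_2(x)=F_2(x)-F_2(x^*)-\ip{\nu,x-x^*}
\]
are nonnegative, and their sum is the suboptimality. Smoothness and nonnegativity give $\norm{\nabla\psi_2}_*^2\le2L\psi_2$.

Suppose that agent~1 has a point $u$ with suboptimality at most $\gamma$. In two rounds, both agents learn $\nu_0=\nabla F_2(u)$, which satisfies $\norm{\nu_0-\nu}_*\le\sqrt{2L\gamma}$. Run \alg{} on $F_1+\ip{\nu_0,\cdot}$ and $F_2-\ip{\nu_0,\cdot}$ with
\[
\hat\beta=\beta(Y),\qquad B=2\sqrt{2L\gamma},\qquad K=\big\lceil10\hat\beta R\sqrt{2L/\gamma}\,\big\rceil.
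\]
The error for this shifted problem is
\[
\psi_1(\bar x_1)+\psi_2(\bar x_2)+\ip{\nu_0-\nu,\bar x_1-\bar x_2}+B\norm{\bar x_1-\bar x_2}.
\]
By Theorem~\ref{thm:upper} it is at most $\gamma/5$. Hence
\[
\psi_1(\bar x_1)+\psi_2(\bar x_2)+\sqrt{2L\gamma}\,\norm{\bar x_1-\bar x_2}\le\gamma/5.
\]
Smoothness also gives $\psi_2(\bar x_1)\le2\psi_2(\bar x_2)+L\norm{\bar x_1-\bar x_2}^2$. So $\bar x_1$ has suboptimality at most $2\gamma/5+\gamma/50\le\gamma/2$.

Repeat with $\gamma=\gamma_0,\gamma_0/2,\dots$ while $\gamma>\epsilon$, and sum the geometric series of round counts. The bound for $\ell_\infty^n$ follows by taking $p=\max\{2,\ln n\}$.
\end{proof}

\section{Conclusion}

We have shown that one martingale inequality governs decentralized convex optimization with private constraints and unrestricted local computation. Its Bellman functions give a splitting method in every norm, and its nearly extremal martingales give hard instances for all protocols with subexponential messages and $o(d)$ broadcast bits. On $\ell_p^d(X)$ with $1<p<\infty$ and $d\to\infty$, the two bounds agree within an absolute constant for every connected graph and every number of rounds. On bipartite graphs they identify the UMD constant as the exact coefficient of $RB/K$. Two questions remain open: for which norms and private functions the local step can be carried out cheaply, and what the optimal rate is in a general space of fixed dimension.

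\end{document}
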